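# High-gain synchronization of nonlinear exosystems over directed graphs can require a gain exponential in the number of agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the high-gain coupling proposed by Isidori, Marconi and Casadei to synchronize $N$ copies of a globally Lipschitz exosystem of order $d$ in prime form. Its Riccati equation involves a weight $a$ and a lower bound $\mu$ on the real parts of the nonzero Laplacian eigenvalues. We ask whether the threshold $g^*$ for global consensus can also be fixed from these data. Let $d\ge2$ and let $a\mu$ be bounded away from zero. We show that, in the worst case over weighted directed graphs and over exosystems with a given Lipschitz constant, $g^*$ lies between two exponentials of $N/\sqrt{a\mu}$. Thus $g^*$ is exponential in $N$ for a fixed weight, and is bounded exactly when $a\mu$ is at least of order $N^2$. The lower bound holds on graphs with the Laplacian spectrum of a complete graph. For a fixed weight, an exponential lower bound also holds for each nonlinear, odd, analytic exosystem that satisfies a nondegeneracy condition, which is automatic for $d=2$. This covers the Van der Pol and Duffing oscillators.

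## 1 Introduction

For a network of identical linear systems, one coupling gain yields consensus on all graphs whose nonzero Laplacian eigenvalues have real part at least $\mu$, whatever the number of agents [2]. Isidori, Marconi and Casadei [1] extend this design to nonlinear reference generators, as the first step of an output synchronization scheme for heterogeneous agents. They rescale the linear gain by a parameter $g$ and prove that consensus is reached when $g$ is sufficiently large. The purpose of this paper is to determine how large $g$ must be if only $\mu$ and the size of the network are known.

Several lines of work bear on this question. Sufficient conditions for nonlinear agents on directed graphs use generalized algebraic connectivities, which are not functions of the spectrum [3], [4]. For local synchronization, the graphs whose nonzero eigenvalues all coincide are optimal [5]; the effects of their non-normality and Jordan structure are studied in [6], [7]. The closest results concern vehicle platoons. A loop with two integrators amplifies some frequency from one vehicle to the next [8], and the amplification along a platoon can be exponential in its length when the spectral gap is bounded below [9]. These results concern the disturbance response of stable linear systems and do not imply a loss of consensus. On a directed path, for instance, consensus passes from each agent to the next with a gain independent of $N$.

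We construct a graph in which this amplification is fed back without moving any eigenvalue. For linear agents the feedback cancels exactly. A nonlinearity, although identical for all agents, spoils the cancellation and sustains an oscillation. Together with a corresponding upper bound, this determines the order of $\log g^*$ jointly in $N$ and in the Riccati weight, and shows how the weight should be chosen. To our knowledge, neither the exponential lower bound nor this trade-off has been obtained before.

Section 2 formulates the problem and states the first result. Its upper and lower bounds are proved in Sections 3 and 4. Section 5 treats a prescribed exosystem, and Section 6 gives examples.

## 2 Problem statement

### 2.1 Communication graphs

A weighted directed graph is described by its Laplacian $L$, a real matrix with nonpositive off-diagonal entries and zero row sums. For $\mu>0$, let $\mathcal L_N(\mu)$ be the set of Laplacians of size at most $N$ for which $0$ is a simple eigenvalue and all other eigenvalues have real part at least $\mu$.

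### 2.2 Problem formulation

Let $(S,B,C)$ be a triplet in prime form of dimension $d\ge2$. That is, $S$ is the upper shift matrix, $B$ is the last unit vector and $C$ selects the first component. The network considered in [1] is
$$
\dot w_k=Sw_k+B\phi(w_k)-D_gK_0\sum_l L_{kl}\,Cw_l, \tag{1}
$$
where $D_g=\operatorname{diag}(g,\dots,g^d)$, $K_0=PC^T$, and $P>0$ solves
$$
SP+PS^T-2\mu PC^TCP+aI=0,\qquad a>0. \tag{2}
$$
The network *reaches consensus* if $w_k(t)-w_l(t)\to0$ for all $k,l$ and all initial conditions.

Fix $\ell>0$. We call $\phi$ *admissible* if it has Lipschitz constant at most $\ell$ and the system $\dot w=Sw+B\phi(w)+v$ is input-to-state stable (ISS) relative to a compact set that is invariant for $v=0$. These are the hypotheses of [1, Proposition 1].

**Remark 1.** The ISS property holds if the Lipschitz function $\phi$ differs by a bounded function from a linear one that makes the system Hurwitz. Indeed, a quadratic form $V_0$ then decreases exponentially outside a set $\{V_0\le v_0\}$, so there is a global attractor. Take a smooth Lyapunov function for this attractor [10], flatten it far outside that set, and add $(V_0-v_0)_+^2$. The sum is an ISS-Lyapunov function.

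Let $g^*(N,a)$ be the infimum of the numbers $g_0\ge1$ such that (1) reaches consensus for all $g\ge g_0$, all $L\in\mathcal L_N(\mu)$ and all admissible $\phi$.

**Theorem 1.** *Let $d\ge2$, $\ell>0$ and $a_0>0$. There are $c,\bar c>0$, depending only on these three numbers, such that for $N\ge2$ and $a\mu\ge a_0$*
$$
c\exp\Big(\frac{cN}{\sqrt{a\mu}}\Big)\le g^*(N,a)\le\bar c\exp\Big(\frac{\bar cN}{\sqrt{a\mu}}\Big).\qquad\triangleleft
$$

**Corollary 1.** *For fixed $a$ and $\mu$, $\log g^*$ is of order $N$ as $N\to\infty$. If $a$ depends on $N$, with $a\mu\ge a_0$, then $g^*$ is bounded if and only if $a\mu/N^2$ is bounded away from zero.* ◁

Below, $c$ and $\bar c$ denote positive constants that may change from line to line. They never depend on $N$ or $g$. In Sections 3 and 4 they do not depend on $a$ either.

### 2.3 Structure of the coupling gain

Replacing $(L,P,a)$ by $(L/\mu,\mu P,a\mu)$, we assume in all proofs that $\mu=1$. We use the state $D_g^{-1}w_k$ and the time $gt$, keeping the same symbols. Then (1) becomes
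$$
\dot w_k=Sw_k-K_0(Ly)_k+Bu_k,\qquad y_k=Cw_k,\qquad u_k=g^{-d-1}\phi(D_gw_k). \tag{3}
$$
For $g\ge1$ we have $|u_k-u_l|\le(\ell/g)|w_k-w_l|$. The $j$-th component of $w_k$ is written $w_k^j$.

Let $K_0=\operatorname{col}(q_1,\dots,q_d)$, and define
$$
q(s)=q_1s^{d-1}+\dots+q_d,\qquad \hat q=\frac q{q_1},\qquad R(s)=\frac{s^d}{\hat q(s)}-s,\qquad T(s)=\frac{q(s)}{s^d+q(s)} .
$$
The function $R$ is proper. Set $\lambda(\omega)=-(i\omega)^d/q(i\omega)$, so that
$$
q_1\lambda(\omega)=-i\omega-R(i\omega),\qquad T(i\omega)=\frac1{1-\lambda(\omega)}. \tag{4}
$$

The next lemma collects classical facts. Parts (i) and (ii) rest on Kalman's identity [11], and the claim on $T$ is the string instability of [8].

**Lemma 1.**

(i) *The polynomial $s^d+\lambda q(s)$ is Hurwitz whenever $\operatorname{Re}\lambda\ge1$. Moreover, $\hat q$ is Hurwitz and $\sup_\omega\operatorname{Re}\lambda(\omega)<1$.*

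(ii) *As $a\to\infty$, $q/\sqrt{a/2}$ tends to a monic Hurwitz polynomial of degree $d-1$.*

(iii) *For any $K_0$ such that $s^d+q$ is Hurwitz, $|T(i\omega)|>1$ for some $\omega>0$. For any monic Hurwitz $\hat q$ of degree $d-1$, $\operatorname{Re}R(i\omega)<0$ for some $\omega>0$, and $\operatorname{Im}R(i\omega)$ has finitely many zeros.* ◁

**Proof.** For $\operatorname{Re}\lambda\ge1$, equation (2) gives
$$
(S-\lambda K_0C)P+P(S-\lambda K_0C)^*\le-aI, \tag{5}
$$
and the characteristic polynomial of $S-\lambda K_0C$ is $s^d+\lambda q$. Multiplying (2) by $C(i\omega I-S)^{-1}$ on the left and by its adjoint on the right gives
$$
|(i\omega)^d+2q(i\omega)|^2=\omega^{2d}+2a\sum_{j<d}\omega^{2j}. \tag{6}
$$
Letting $\lambda\to+\infty$ shows that $q$ has no roots in the open right half-plane, and (6) excludes imaginary roots. Also by (6),
$$
\operatorname{Re}\lambda(\omega)=1-\frac{a\sum_{j<d}\omega^{2j}}{2|q(i\omega)|^2},
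$$
which proves (i).

By (6), as $a\to\infty$ one root of $s^d+2q$ is asymptotic to $-\sqrt{2a}$. The others tend to the stable roots of $\sum_{j<d}(-s^2)^j$, which has no imaginary roots. This proves (ii).

Near zero, $T(s)=1-s^d/q_d+O(s^{d+1})$ and $R(s)=-s+O(s^2)$. Hence $|T|>1$ and $\operatorname{Re}R<0$ at small points of the ray $\arg s=3\pi/(4d)$, which lies in the right half-plane. The maximum principle gives the first two claims of (iii). Finally, if $R$ were real on the imaginary axis it would be even, whereas it has poles and all of them are stable. ◁

In particular, for $a\ge a_0$ the number $q_1$ is of order $\sqrt a$. Moreover, $\hat q$ and $1/q_1$ depend continuously on $a$ in the compact interval $[a_0,\infty]$.

**Remark 2.** Suppose that $\phi$ is linear. Triangularizing $L$ splits the disagreement dynamics into a cascade of blocks, one for each nonzero eigenvalue. By (5), all blocks are stable if $g\ge1$ and $g>2\ell\|P\|/a$. For smooth $\phi$, the same argument applies to the linearization along any synchronous solution. Thus the growth in Theorem 1 cannot be detected by linearization.

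## 3 Achieving consensus on all graphs with a given spectral gap

We work on real vectors modulo constants, with the norm $\operatorname{osc}(x)=\max_kx_k-\min_kx_k$ and the induced operator norm $\|\cdot\|$. For a stable transfer function, $\|\cdot\|_1$ denotes the total variation of its impulse response. This norm is submultiplicative.

The first estimate uses the polynomial interpolation method for spectral bounds on Markov chains; see [12].

**Lemma 2.** *For each $\sigma\in(0,1)$ there is $b_\sigma>0$ such that, for $L\in\mathcal L_N(1)$ and $0<\nu<\sigma$,*
$$
\int_0^\infty e^{\nu t}\|e^{-tL}\|\,dt\le\Big(\frac1\nu+\frac1{\sigma-\nu}\Big)e^{\nu b_\sigma N}.\qquad\triangleleft
$$

**Proof.** Since $e^{-tL}$ is stochastic, $\|e^{-tL}\|\le1$. Let $\pi$ be the characteristic polynomial of $e^{-L}$ on the quotient space. Its degree $n$ is less than $N$, and its roots have modulus at most $e^{-1}$. The remainder of $x^m$ modulo $\pi$ is
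$$
\frac1{2\pi i}\oint_{|\zeta|=e^{-\sigma}}\frac{\zeta^m}{\pi(\zeta)}\,\frac{\pi(\zeta)-\pi(x)}{\zeta-x}\,d\zeta .
$$
The absolute values of its coefficients sum to at most $n2^n(e^{-\sigma}-e^{-1})^{-n}e^{-\sigma m}$. By the Cayley–Hamilton theorem, this number bounds $\|e^{-mL}\|$. Hence $\|e^{-tL}\|\le\min\{1,e^{\sigma(b_\sigma N-t)}\}$ for a suitable $b_\sigma$. Splitting the integral at $t=b_\sigma N$ gives the result. ◁

**Proposition 1.** *Let $a\ge a_0$, $L\in\mathcal L_N(1)$ and $g\ge\bar c\exp(\bar cN/\sqrt a)$. For every $\phi$ with Lipschitz constant at most $\ell$, the differences $w_k-w_l$ tend to zero exponentially.* ◁

**Proof.** The transfer function of (3) from $u$ to $y$ is
$$
(s^dI+q(s)L)^{-1}=\frac1{\hat q(s)}\int_0^\infty e^{-rs}\,e^{-rR(s)}\,e^{-rq_1L}\,dr .
$$
Suppose that $\|e^{-rR}\|_1\le\bar c\,e^{\nu q_1r}$ for all $r\ge0$, with $0<\nu<\sigma<1$. The factor $e^{-rs}$ is a delay and has norm one. By Lemma 2, the integral converges on the quotient space and
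$$
\|(s^dI+qL)^{-1}\|_1\le\frac{\bar c}{q_1}\Big(\frac1\nu+\frac1{\sigma-\nu}\Big)e^{\nu b_\sigma N}. \tag{7}
$$

By Lemma 1(ii), $\|R\|_1\le R_0$ for some constant $R_0$ and all $a\ge a_0$. For $a$ so large that $R_0/q_1\le1/4$, take $\nu=R_0/q_1$ and $\sigma=1/2$. Then (7) is at most $\bar c\exp(\bar cN/\sqrt a)$.

The remaining values of $a$ lie in a compact interval. In the convolution algebra $\mathbb C\oplus L^1(0,\infty)$, the spectrum of $R$ is the closure of its range on the right half-plane. By (4), the maximum principle and the spectral radius formula, the required bound on $e^{-rR}$ holds for every $\nu>\sup_\omega\operatorname{Re}\lambda(\omega)$. Lemma 1(i) allows $\nu<1$. The constants are locally uniform in $a$, because
$$
\|e^{-rR'}\|_1\le\|e^{-rR}\|_1\,e^{r\|R-R'\|_1}.
$$
So (7) is at most $\bar c\exp(\bar cN/\sqrt a)$ in this case too.

Next, the variables $w_k^j-(q_j/q_1)y_k$, $j=2,\dots,d$, obey a linear system in which $L$ does not appear. This system is driven by $y_k$ and $u_k$, has characteristic polynomial $\hat q$, and has gains bounded uniformly in $a$. Therefore $e(t)=\sum_j\operatorname{osc}(w^j(t))$ satisfies
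$$
e(t)\le e_0(t)+\frac\ell g\int_0^t h(t-t')\,e(t')\,dt',\qquad \int_0^\infty h\le\bar c\exp(\bar cN/\sqrt a).
$$
The free response $e_0$ and the kernel $h\ge0$ decay exponentially, by Lemma 1(i). If $g>\ell\int h$, then $(\ell/g)\int e^{\varepsilon t}h(t)\,dt<1$ for some small $\varepsilon>0$. It follows that $e^{\varepsilon t}e(t)$ is bounded. ◁

## 4 Loss of consensus in a network with two strings

Let $0<\rho<1$ and $\epsilon=1-\rho$. The graph $\mathcal G_n(\rho)$ has $2n$ nodes, arranged in two strings $\alpha_0,\dots,\alpha_{n-1}$ and $\beta_0,\dots,\beta_{n-1}$. Its Laplacian is $L=I-M$, where the stochastic matrix $M$ is defined by
$$
\begin{aligned}
(Mx)(\alpha_j)&=x(\alpha_{j-1}),\qquad (Mx)(\beta_j)=x(\beta_{j-1})\qquad(j\ge1),\\
(Mx)(\alpha_0)&=\rho\,x(\alpha_0)+\epsilon\,x(\beta_0),\\
(Mx)(\beta_0)&=\epsilon\sum_{j<n}\rho^jx(\beta_j)+\rho^nx(\alpha_{n-1}).
\end{aligned}
$$
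The geometric weights are borrowed from the time-reversed "winning streak" chain [13]. Related nonnegative matrices, with a large spectral gap and poor expansion, appear in [14].

**Lemma 3.** *The graph $\mathcal G_n(\rho)$ is strongly connected, and all nonzero eigenvalues of its Laplacian equal $1$.* ◁

**Proof.** Every node lies on a cycle through $\beta_0$. Eliminating the nodes with $j\ge1$ gives
$$
\det(I-zM)=(1-\rho z)\Big(1-\epsilon z\sum_{j<n}(\rho z)^j\Big)-\epsilon z(\rho z)^n=1-z.\qquad\triangleleft
$$

In what follows we write $\kappa=\epsilon z/(1-\rho z)$. Note that $1-\kappa=(1-z)/(1-\rho z)$.

**Proposition 2.** *Let $a\ge a_0$ and $1\le g\le c\exp(cN/\sqrt a)$. There are a graph $\mathcal G_n(\rho)$ with $2n\le N$ and an admissible $\phi$ such that (1) has a periodic solution whose outputs are not all equal.* ◁

**Proof.** Let $n=\lfloor N/2\rfloor$. By taking $c$ small, we may assume that $n/q_1$ is as large as needed.

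*Step 1: choice of the parameters.* For fixed $\omega$, the quantity
$$
q_1\big(1-|1-\lambda|^2\big)=2\operatorname{Re}(q_1\lambda)-|q_1\lambda|^2/q_1,\qquad\lambda=\lambda(\omega),
$$
is continuous in $a\in[a_0,\infty]$. At $a=\infty$ it equals $-2\operatorname{Re}R(i\omega)$. By Lemma 1(iii) and compactness, we can choose $\omega$ from a fixed finite set so that both this quantity and $|\operatorname{Im}R(i\omega)|$ are at least $c$. Then $z=1/(1-\lambda)$ satisfies
$$
\log|z|\ge c/q_1,\qquad|\log z|\le\bar c/q_1,\qquad|\lambda|\ge c/q_1 .
$$
Choose an integer $m\ge1$ of order $q_1$ with $(m-1)|\arg z|\le\pi/3$. Then $|z|^m\le\bar c$. Choose $\epsilon$ to be a small constant multiple of $1/q_1$. Since $\kappa=\epsilon/(\epsilon-\lambda)$, we can arrange that
$$
\log|\rho z|\ge c/q_1,\qquad|\kappa|\le|z|^{-m}.
$$

*Step 2: an approximate eigenvector.* Put $j_0=n-1-m$ and $\tau_j=((j-j_0)_+/m)^2$. Define
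$$
x(\alpha_j)=\kappa z^j,\qquad x(\beta_j)=z^j(1+\delta\tau_j),\qquad f=(L-\lambda I)x=x/z-Mx,
$$
where $\delta\in\mathbb C$. Then $f(\alpha_j)=0$ for all $j$, and
$$
f(\beta_0)=\frac{1-\kappa}z-\epsilon\delta\sum_j\tau_j(\rho z)^j,\qquad f(\beta_j)=\delta z^{j-1}(\tau_j-\tau_{j-1})\quad(j\ge1).
$$
The sum has $m$ nonzero terms, whose arguments differ by at most $\pi/3$. Its modulus is therefore at least $(m/6)|\rho z|^{j_0}$. Choose $\delta$ so that $f(\beta_0)=0$. Since $\epsilon m\ge c$,
$$
|\delta|\le\bar c\,e^{-cn/q_1}. \tag{8}
$$

*Step 3: the residual is a Lipschitz function of the amplitude.* Let $\theta_k=q_1f_k/x_k$. The first differences of $\tau_j$ are at most $2/m$, and its second differences are at most $2/m^2$. Hence, for $\delta$ small,
$$
|\theta_k|\le\bar c|\delta|,\qquad|\theta(\beta_j)-\theta(\beta_{j-1})|\le\frac{\bar c|\delta|}{q_1},\qquad\log\frac{|x(\beta_j)|}{|x(\beta_{j-1})|}\ge\frac c{q_1}.
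$$
Moreover, $\theta$ vanishes at $\beta_{j_0}$ and at every $\alpha_j$, and $|x(\alpha_j)|\le|x(\beta_{j_0})|$. Summing along the second string gives, for all nodes $k,l$,
$$
|\theta_k-\theta_l|\le\bar c|\delta|\,\big|\log|x_k|-\log|x_l|\big| .
$$
Let $\zeta,\zeta'\in\mathbb C$ have moduli $|x_k|\le|x_l|$ respectively. Since $|\zeta|\log(|\zeta'|/|\zeta|)\le|\zeta-\zeta'|$, we obtain
$$
|\theta_k\zeta-\theta_l\zeta'|\le|\theta_l||\zeta-\zeta'|+|\zeta||\theta_k-\theta_l|\le\bar c|\delta|\,|\zeta-\zeta'|. \tag{9}
$$

*Step 4: the exosystem.* Set $\zeta_k(t)=x_ke^{i\omega t}$ and $y_k=w_k^1=\operatorname{Re}\zeta_k$. Define $w_k^2,\dots,w_k^d$ and $u_k$ successively, so that the differential equations in (3) hold. Using (4), we find
$$
w_k^2=\operatorname{Re}\big[(\theta_k-R(i\omega))\zeta_k\big],\qquad u_k=\operatorname{Re}\big[\hat q(i\omega)\theta_k\zeta_k\big].
$$
The real-linear map $\zeta\mapsto(\operatorname{Re}\zeta,-\operatorname{Re}[R(i\omega)\zeta])$ has a uniformly bounded inverse, by Step 1. Compare any two nodes at any two times. By (9), the corresponding points $(w^1,w^2)$ are at distance at least $c|\zeta-\zeta'|$, while the values of $u$ differ by at most $\bar c|\delta||\zeta-\zeta'|$.

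Hence $u_k=\psi(w_k^1,w_k^2)$ for a single function $\psi$ with Lipschitz constant $\bar c|\delta|$. Extend $\psi$ to a bounded function on $\mathbb R^2$ with the same constant. In the original variables, this corresponds to
$$
\phi(w)=g^{d+1}\psi(w^1/g,\,w^2/g^2).
$$
Its Lipschitz constant is at most $\bar cg^d|\delta|$, which by (8) is at most $\ell/2$ in the stated range of $g$.

Finally, add to $\phi$ a linear function with small coefficients that makes the chain of integrators Hurwitz, cut off to vanish on a large ball containing the periodic solution. For small enough coefficients, the added term has Lipschitz constant at most $\ell/2$. The sum is admissible by Remark 1. The outputs at $\beta_{n-1}$ and $\beta_{n-2}$ have different amplitudes. ◁

Propositions 1 and 2 prove Theorem 1. The vector $x$ can be multiplied by any nonzero constant in this construction, so the synchronization error can be made arbitrarily large.

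## 5 Loss of consensus for a prescribed exosystem

The function $\phi$ of Proposition 2 depends on $N$ and $g$. We now fix it in advance. We also allow any fixed vector $K_0$ such that $S-\mu K_0C$ is Hurwitz, whether or not it comes from (2).

**Assumption 1.** The function $\phi$ is odd and real analytic near the origin, and its Taylor series is $\phi_1+\phi_p+\cdots$. Here $\phi_1$ is linear and $\phi_p$, homogeneous of degree $p\ge3$, is the first nonlinear term. The polynomial $g\mapsto\phi_p(D_gK_0)$ is not identically zero.

**Theorem 2.** *Let $d\ge2$, let $S-\mu K_0C$ be Hurwitz, and let Assumption 1 hold. There are $\rho$, $g_0$ and $c_1$ with the following property. For all $g\ge g_0$ and $n\ge c_1\log g$, the network (1) on $\mathcal G_n(\rho)$, with weights multiplied by $\mu$, has a periodic solution whose outputs are not all equal.* ◁

**Proof.** We use harmonic balance, controlling the higher harmonics by a contraction argument as in [15]. The estimates must be uniform in $n$.

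*Step 1: choice of the parameters.* Absorb $\phi_1$ into the linear part of (3), which becomes
$$
\dot w_k=F_gw_k+K_0(My)_k+Bu_k,\qquad u_k=\psi_g(w_k).
$$
Here $\psi_g(w)=g^{-d-1}(\phi-\phi_1)(D_gw)$ and $F_g=S-K_0C+O(1/g)$. Put
$$
U(s)=(sI-F_g)^{-1}B,\qquad V(s)=(sI-F_g)^{-1}K_0,\qquad b=CU,\qquad z=CV .
$$
For large $g$ these functions are uniformly bounded on the imaginary axis, and $z\to T$ uniformly there. Also, $b=1/\det(sI-F_g)$. When no argument is shown, they are evaluated at $i\omega$. Let $v=V/z$.

Define $\Gamma_g(\omega)$ as $b$ times the complex amplitude of the first harmonic of
$$
\varphi\mapsto g^{-d-1}\phi_p\big(D_g\operatorname{Re}(ve^{i\varphi})\big).
$$
This is a rational function of $(g,\omega)$. As $\omega\to\infty$ we have $v\to K_0/q_1$, so $\Gamma_g/b$ tends to a positive multiple of $\phi_p(D_gK_0)$. By Assumption 1, $\Gamma_g$ is not identically zero. Hence, locally uniformly outside a finite set of frequencies,
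$$
\Gamma_g(\omega)=g^{\nu}\big(\Gamma(\omega)+O(1/g)\big),\qquad\Gamma(\omega)\ne0,
$$
for some integer $\nu$.

Let $\omega_c=\sup\{\omega:|T(i\omega)|>1\}$, which is positive by Lemma 1(iii) and finite. There are only finitely many frequencies at which $|T(i\omega)|=1$ or $T(i\omega)$ is real. Also, the argument of $T(i\omega)$ is analytic and nonconstant wherever $T(i\omega)\neq0$. We can therefore choose a compact interval $J\subset(\omega_c/3,\omega_c)$, avoiding the exceptional frequencies of $\Gamma$, and a number $\rho<1$ such that, for large $g$ and $\omega\in J$,
$$
\rho|z|^{1/2}\ge1+c,\qquad|\operatorname{Im}z|\ge c,\qquad|z(im\omega)|\le1-c\quad(m\ge3), \tag{10}
$$
and such that $\arg z$ changes by at least $c$ between the endpoints of $J$.

*Step 2: the linear equations.* We seek functions of $\varphi=\omega t$ of the form $\sum_{m\text{ odd}}\operatorname{Re}(w_k^{(m)}e^{im\varphi})$, with $m>0$. Let $|w_k|_A=\sum_m|w_k^{(m)}|$ be the norm of the Wiener algebra. For a node $k$ in position $j$ of either string, set $h_k=|z|^{j-n+1}\le1$, and define
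$$
\|w\|=\max_kh_k^{-1/2}|w_k|_A .
$$

For $m\ge3$, with the transfer functions evaluated at $im\omega$, the equations are
$$
w^{(m)}_k=Uu_k^{(m)}+Vb\,\big(M(I-zM)^{-1}u^{(m)}\big)_k .
$$
By (10), the inverse is dominated entrywise by $\sum_i(1-c)^iM^i$. This part of the map $u\mapsto w$ is thus bounded by $\bar c$ in the norm $\max_k|\cdot|_A$, and by $\bar c|z|^{n/2}$ in the norm $\|\cdot\|$.

For $m=1$, write $x=y^{(1)}$. The equations are
$$
x=zMx+bu^{(1)},\qquad w_k^{(1)}=vx_k+(U-vb)u_k^{(1)}.
$$
Put $f_k=z^{n-1-j}bu_k^{(1)}$. For any $r>0$, all rows of the first equation, except the row of $\beta_0$, are solved by
$$
\begin{aligned}
x(\beta_j)&=z^{j-n+1}\Big(r+\sum_{i=1}^jf(\beta_i)\Big),\\
x(\alpha_j)&=z^{j-n+1}\Big(\kappa r+\frac{f(\alpha_0)}{1-\rho z}+\sum_{i=1}^jf(\alpha_i)\Big).
\end{aligned}
$$
With $\Lambda=(\rho z)^n$, the remaining row reads
$$
(1-\kappa)r=f(\beta_0)+\kappa\sum_{i\ge1}\big((\rho z)^i-\Lambda\big)f(\beta_i)+\Lambda\Big(\frac{f(\alpha_0)}{1-\rho z}+\sum_{i\ge1}f(\alpha_i)\Big). \tag{11}
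$$

Leaving (11) aside, these formulas have the form $w=w_\circ+\mathcal Ku$, where $\mathcal K$ is linear and $w_\circ$ is the first harmonic obtained for $u=0$. We have $\|w_\circ\|\le\bar cr$. Since $\sum_k|f_k|\le\bar c|z|^{n/2}\|u\|$, we also have $\|\mathcal K\|\le\bar c|z|^{n/2}$.

*Step 3: the nonlinear equations.* Let $\varsigma=|z|^{1-p}<1$ and
$$
\Xi=\frac\kappa{1-\kappa}\Big(\frac1{\rho z-\varsigma}+\frac{|\kappa|^{p-1}-1}{1-\varsigma}\Big).
$$
By (10), the imaginary part of the bracket is bounded away from zero. Thus $c\le|\Xi|\le\bar c$. For $\sigma\in[1/2,2]$ and $\omega\in J$, define $r$ by
$$
r^{p-1}=\sigma/|\Lambda\Gamma_g\Xi|.
$$
If $c_1$ is large, each fixed power of $g$ that occurs below is dominated by the exponentially small factor multiplying it. The symbol $o(1)$ denotes a quantity that tends to zero as $n\to\infty$, uniformly in $\sigma$, $\omega$ and $g_0\le g\le e^{n/c_1}$.

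The function $\psi_g$ is odd, so it preserves the class of functions with only odd harmonics. By its power series, on the ball $\|w-w_\circ\|\le r$ it is bounded by $g^{\bar c}r^p$ and has Lipschitz constant $g^{\bar c}r^{p-1}$. By (10), the number
$$
\eta=g^{\bar c}|z|^{n/2}r^{p-1}\le g^{\bar c}\big(\rho|z|^{1/2}\big)^{-n}
$$
is exponentially small. Hence $w\mapsto w_\circ+\mathcal K\psi_g(w)$ is a contraction of this ball. Its fixed point depends continuously on $(\sigma,\omega)$ and satisfies $\|w-w_\circ\|\le\eta r$.

At node $k$, the function $u_k=\psi_g(w_k)$ differs from the term of degree $p$ in $\psi_g(w_{\circ k})$ by at most $g^{\bar c}r^ph_k^{p/2}(\eta+r)$. Dividing by $h_k$ and using $p\ge3$ gives
$$
f_k=\Gamma_gr^p\Big(\kappa_k|\kappa_k|^{p-1}h_k^{p-1}+o(1)\,h_k^{1/2}\Big), \tag{12}
$$
where $\kappa_k=\kappa$ on the first string and $\kappa_k=1$ on the second.

*Step 4: closing the loop.* Insert (12) into (11) and divide by $\Lambda\Gamma_gr^p$. The errors contribute $o(1)$, because $\sum_kh_k^{1/2}\le\bar c$. With $l=n-1-i$, the main terms of the right-hand side sum to
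$$
\kappa\sum_{l\ge0}\varsigma^l\Big((\rho z)^{-l-1}-1+|\kappa|^{p-1}\Big)+o(1)=(1-\kappa)\Xi+o(1).
$$
Thus (11) takes the form
$$
(\rho z)^n\,\Gamma_g\,\Xi\,r^{p-1}\,(1+o(1))=1 .
$$
The left-hand side has a continuous logarithm on $[1/2,2]\times J$. Its real part is $\log\sigma+o(1)$, which has opposite signs at $\sigma=1/2$ and $\sigma=2$. Its imaginary part is $n\arg z+O(1)$. For large $n$, the values of the imaginary part at the two ends of $J$ lie on opposite sides of a multiple of $2\pi$, for all $\sigma$. The Poincaré–Miranda theorem gives a solution $(\sigma,\omega)$.

All Fourier equations now hold, so $w$ is a periodic solution. The first harmonics of the outputs at $\beta_{n-1}$ and $\beta_{n-2}$ are $r(1+o(1))$ and $r(z^{-1}+o(1))$, which differ. ◁

For a fixed $\phi$ and the gain given by (2), define $g_\phi^*(N)$ in the same way as $g^*$, but with only the graph varying.

**Corollary 2.** *Let $d=2$, fix $a$ and $\mu$, and let $\phi$ be odd, globally Lipschitz and real analytic on $\mathbb R^2$. If $\phi$ is linear, $g^*_\phi(N)$ is bounded. Otherwise, $\log g^*_\phi(N)$ is of order $N$ as $N\to\infty$.* ◁

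**Proof.** The linear case is Remark 2. Otherwise $\phi_p\neq0$ for some $p\ge3$. We have $q_1,q_2>0$, and distinct monomials of $\phi_p$ contribute distinct powers of $g$ to $\phi_p(gq_1,g^2q_2)$. So Assumption 1 holds. Apply Theorem 2 with $n=\lfloor N/2\rfloor$ and $g=e^{n/c_1}$ for the lower bound, and Proposition 1 for the upper bound. ◁

## 6 Examples

The simulations in [1] use the Van der Pol and Duffing oscillators
$$
\ddot y=2(1-y^2)\dot y-y,\qquad\ddot y=-2y+y^3 .
$$
Both satisfy Assumption 1 with $p=3$. Hence, for any fixed $K_0$ as in Theorem 2 and any large $g$, consensus fails on a graph with $O(\log g)$ nodes whose nonzero Laplacian eigenvalues all equal $\mu$. The periodic solution lies in a small neighborhood of the origin. Modifying the oscillators far from the origin, to make them globally Lipschitz or ISS, does not remove it.

The self-excited oscillator $\ddot y=-y-\dot y+2\tanh\dot y$ satisfies all the hypotheses of [1], by Remark 1. By Corollary 2, its threshold is exponential in $N$.

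The same is true of $\ddot y=-y-2\dot y+\varepsilon\tanh y$ for small $\varepsilon\ne0$. Copies of this system reach consensus when they are not coupled at all, so here the coupling itself creates the oscillation.

## 7 Conclusions

For $d\ge2$ and a fixed Riccati weight, the worst-case threshold of the high-gain coupling of [1] is exponential in the number of agents. Neither the Laplacian eigenvalues nor the linearization reveals this growth. In the scheme of [1] each heterogeneous agent tracks its own generator, so a failure of consensus among the generators passes to the outputs of the agents. The growth can be removed within the same design. With $a=N^2/\mu$, Theorem 1 and Lemma 1(ii) show that a constant $g$ suffices, and the coupling vector $D_gK_0$ then has norm $O(N/\mu)$.

We have determined the order of $\log g^*$, but not the constant in the exponent. The graphs used for the lower bounds have some exponentially small weights. The periodic solutions disprove global consensus, and we do not claim that they are attractive.
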